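# A Change-of-Measure Analysis of Model Selection Criteria for General Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yonekura, Beskos and Singh proved that, for nested hidden Markov models (HMMs) on general state spaces, BIC and the evidence are strongly consistent, while AIC overfits infinitely often. We give a short, self-contained proof under weaker moment and smoothness conditions. It compares the maximised likelihood ratio with its integral over the parameter, and controls the integral by the maximal inequality for supermartingales. It uses no filter stability, no convergence of the observed information, no law of the iterated logarithm and no Laplace expansion.

## 1 Introduction

HMMs are a standard description of time series driven by an unobserved state (Cappé et al., 2005). The choice between competing HMMs is commonly made with BIC (Schwarz, 1978), AIC (Akaike, 1974) or the marginal likelihood, also called the evidence. A basic question is whether such a criterion eventually finds the smallest correct model.

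Nishii (1988) treats this question for independent data, and Gassiat and Boucheron (2003) treat it for finite-alphabet HMMs. For smoothly parametrised HMMs on general state spaces it was answered by Yonekura, Beskos and Singh (2021), henceforth YBS. Their proof starts from the theory in Douc et al. (2014, Ch. 13), which gives stationary approximations of the log-likelihood and the score, and the convergence of the Hessian. It then applies a martingale law of the iterated logarithm (LIL) for BIC and AIC, and a fourth-order Laplace expansion for the evidence. Fuh and Pang (2026) study BIC for a wider class of models, using a Laplace expansion and limit theory for Markovian iterated function systems.

This paper proves the main results of YBS, namely their Propositions 9–11, without any quadratic approximation of the observed log-likelihood. Let $L_n(\theta)$ be the likelihood ratio against the true parameter in a correct model of dimension $d$. The argument has three parts.

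(i) The complete-data log-likelihood has Hessian bounded below by $-Cn$. A lower bound of this kind survives integration over the hidden states, and gives $\max L_n\le Cn^{d/2}\int L_n\,d\theta$.

(ii) The integral is a non-negative supermartingale. One bounded test statistic shows that it has size $n^{-d/2}$, up to a power of $\log n$. This settles BIC and the evidence together.

(iii) The inequality in (i) is linear in $L_n$, so it can be averaged against a function of the same statistic. If AIC did not overfit, the result would be a false inequality for a Gaussian function.

Several ingredients are borrowed.

- Comparing a maximised likelihood with a mixture is familiar from HMM order estimation (Finesso, 1990; Gassiat and Boucheron, 2003; Chambaz et al., 2009), where it leads to penalties heavier than BIC.
- Mixture martingales go back to Ville (1939) and Robbins (1970). Van Handel (2011) obtains $\log\log n$ bounds from maximal inequalities over blocks of time.
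- Bounding an integrated likelihood through a test is due to Schwartz (1965). Gassiat and Rousseau (2014) apply the method to HMMs with finite blocks of observations.
- Douc (2005) relates non-singularity of the Fisher information to that of a finite block.
- Part (iii) is in the spirit of Le Cam and Yang (1988).

Section 2 sets up the model and proves a uniform law of large numbers. Section 3 carries out (i) and (ii). Section 4 introduces the criteria, and Section 5 proves the main results. Section 6, which those results do not use, gives a short derivation of the LIL for the score. Section 7 concludes.

## 2 Asymptotics for a Possibly Incorrect Model

Let $\mathsf X$ and $\mathsf Y$ be Polish spaces, carrying a probability measure $\mu$ and a $\sigma$-finite measure $\nu$ respectively. For $\theta\in\Theta\subset\mathbb R^d$, let $\mathbb P_\theta$ be the law of the HMM $\{x_i,y_i\}_{i\ge0}$ with initial density $\eta$, transition kernel $Q_\theta$ of density $q_\theta(x'|x)$, and observation density $g_\theta(y|x)$. The likelihood is

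$$p_\theta(y_{0:n-1})=\int \eta(x_0)g_\theta(y_0|x_0)\prod_{i=1}^{n-1}q_\theta(x_i|x_{i-1})g_\theta(y_i|x_i)\,\mu^{\otimes n}(dx_{0:n-1}).$$

We write $\ell_\theta=\log p_\theta$, and $\hat\theta_n$ for any maximiser of $\ell_\theta(y_{0:n-1})$. The symbols $\mathbb P$, $\mathbb E$ refer to the data-generating law. The letters $C,c$ denote deterministic positive constants whose values may change.

**Assumption 1.** The data come from a stationary HMM on these spaces, with invariant density $\eta$ and with transition density bounded above and away from zero.

**Assumption 2.**

(i) $\Theta$ is compact, and $q_\theta(x'|x)$, $g_\theta(y|x)$ are continuous in $\theta$.

(ii) $0<\sigma^-\le q_\theta(x'|x)\le\sigma^+<\infty$ for all $\theta,x,x'$.

(iii) $g_\theta(y|x)\le b^+<\infty$ for all $\theta,x,y$. Also $\mathbb E|\log b^-(y_0)|<\infty$, where $b^-(y)=\inf_\theta\int g_\theta(y|x)\mu(dx)$.

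We choose $\sigma^-<\sigma^+$ so that they also bound $\eta$, and put $\kappa=\sigma^+/\sigma^-$. Each $Q_\theta$ contracts total variation distances by the factor $1-\sigma^-$. For the same reason, the data-generating chain is $\phi$-mixing at a geometric rate.

The proofs of the main results rely on four classical facts.

* **Ergodic theorem** (Ranga Rao, 1962). Let $\psi_i$ be a stationary ergodic sequence of random continuous functions on a compact subset of $\mathbb R^d$, with $\mathbb E\sup|\psi_0|<\infty$. Then their averages converge uniformly to $\mathbb E\psi_0$, w.p. 1.
* **Ville's inequality** (Ville, 1939). A non-negative supermartingale $\{U_n\}_{n\ge N}$ satisfies $\mathbb P[\sup_nU_n\ge t]\le\mathbb EU_N/t$.
* **Azuma's inequality** (Azuma, 1967). A sum of $n$ martingale increments, each bounded by $a$, exceeds $r\sqrt n$ in modulus with probability at most $2e^{-r^2/(2a^2)}$.
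* **CLT for $\phi$-mixing sequences** (Billingsley, 1968, §20). Let $\xi_i$ be a fixed centred, square-integrable vector function of $(x,y)_{i-1:i+m-1}$. Then the covariance of $n^{-1/2}\sum_{i=1}^n\xi_i$ converges, and this sum converges weakly to the centred Gaussian law with the limiting covariance. The same weak limit holds under $\mathbb P[\,\cdot\,|A]$ whenever $\mathbb P[A]>0$. (For the last assertion, approximate $A$ by an event involving finitely many coordinates and discard the first $\log n$ summands.)

**Proposition 1.** *Under Assumptions 1–2 there is a continuous function $\ell$ such that $n^{-1}\ell_\theta(y_{0:n-1})\to\ell(\theta)$ uniformly on $\Theta$, w.p. 1.*

*Proof.* We use near-additivity of the log-likelihood, as in Leroux (1992). Replacing the factor $q_\theta(x_i|x_{i-1})$ by $\eta(x_i)$ splits the likelihood integral in two, so

$$|\ell_\theta(y_{0:n-1})-\ell_\theta(y_{0:i-1})-\ell_\theta(y_{i:n-1})|\le\log\kappa. \tag{1}$$

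Since $\sigma^-b^-(y_0)\le p_\theta(y_0)\le b^+$, each continuous function $\theta\mapsto\ell_\theta(y_{0:m-1})$ has integrable supremum norm.

Cut $y_{0:n-1}$ into blocks of length $m$, followed by fewer than $m$ single observations. The latter contribute $o(n)$, w.p. 1. The blocks form an ergodic sequence, so (1) and the ergodic theorem give

$$\limsup_n\sup_\theta\big|\tfrac1n\ell_\theta(y_{0:n-1})-\tfrac1m\mathbb E\ell_\theta(y_{0:m-1})\big|\le\tfrac{\log\kappa}{m}.$$

Hence the continuous functions $m^{-1}\mathbb E\ell_\theta(y_{0:m-1})$ are uniformly Cauchy, and their limit is the required $\ell$. ∎

## 3 Asymptotics for a Correct Model

Assumptions 1–5 are in force throughout this section.

**Assumption 3.** $\mathbb P=\mathbb P_{\theta_*}$ for an interior point $\theta_*$ of $\Theta$, which is the only maximiser of $\ell$.

**Assumption 4.** On a closed ball $\mathcal B\subset\Theta$ centred at $\theta_*$, the densities $q_\theta$, $g_\theta$ are twice continuously differentiable in $\theta$. The first two derivatives of $\log q_\theta(x'|x)$ are uniformly bounded there, and

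$$\mathbb E\sup_{\theta\in\mathcal B}\sup_x\big\{|\nabla\log g_\theta(y_0|x)|^2+|\nabla\nabla^\top\log g_\theta(y_0|x)|\big\}<\infty.$$

We translate the parameter so that $\theta_*=0$. We are free to shrink $\mathcal B$. By Proposition 1, $\hat\theta_n\to0$ w.p. 1.

Put $\phi_i(\theta)=\log q_\theta(x_i|x_{i-1})+\log g_\theta(y_i|x_i)$, omitting the first term when $i=0$. Assumption 4 provides a function $b$ with $\mathbb Eb(y_0)<\infty$ such that $|\nabla\phi_i|^2+|\nabla\nabla^\top\phi_i|\le b(y_i)$ on $\mathcal B$, matrices being measured in operator norm. Let $B_n=\sum_{i<n}b(y_i)$ and fix $\beta>\mathbb Eb(y_0)$. W.p. 1, $B_n\le\beta n$ for all large $n$.

The complete-data and observed likelihood ratios are

$$\Lambda_n(\theta)=\exp\sum_{i<n}\{\phi_i(\theta)-\phi_i(0)\},\qquad L_n(\theta)=\frac{p_\theta(y_{0:n-1})}{p_0(y_{0:n-1})}.$$

Their scores are $D_n=\nabla\log\Lambda_n(0)$ and $S_n=\nabla\log L_n(0)$. Let $\mathcal F_n=\sigma(y_{0:n-1})$. Integrating over the hidden states gives

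$$L_n(\theta)=\mathbb E[\Lambda_n(\theta)|\mathcal F_n],\qquad S_n=\mathbb E[D_n|\mathcal F_n], \tag{2}$$

simultaneously for all $\theta\in\mathcal B$. As for any likelihood ratio, $L_n(\theta)$ is a non-negative supermartingale. Likewise, $\mathbb E[\Lambda_n(\theta)\psi]\le\mathbb E_\theta\psi$ for every function $\psi\ge0$ of $(x,y)_{0:n-1}$.

Taylor's theorem gives, for arguments in $\mathcal B$,

$$\Lambda_n(\theta+w)\ge\Lambda_n(\theta)\exp\{w^\top\nabla\log\Lambda_n(\theta)-\tfrac12B_n|w|^2\}. \tag{3}$$

Multiplying the inequalities for $w$ and $-w$, we obtain

$$\Lambda_n(\theta)^2\le e^{B_n|w|^2}\Lambda_n(\theta+w)\Lambda_n(\theta-w). \tag{4}$$

This bounds the maximum of $L_n$ in terms of

$$Z_n:=n^{d/2}\int_{\mathcal B}L_n(\theta)\,d\theta.$$

**Proposition 2.** *Whatever the radius of $\mathcal B$, w.p. 1 we have $1\le\max_\Theta L_n\le CZ_n$ for all large $n$.*

*Proof.* The first inequality holds because $L_n(0)=1$. By (4), the arithmetic–geometric mean inequality and (2),

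$$2L_n(\theta)\le e^{B_n|w|^2/2}\{L_n(\theta+w)+L_n(\theta-w)\}.$$

Take $\theta=\hat\theta_n$, use $B_n\le\beta n$, and average over $|w|\le n^{-1/2}$. ∎

It remains to bound $Z_n$, for which we need one more consequence of (3). Take $\theta=0$ there and use $e^s\ge1+s$. This shows that

$$\mathbb P_\theta-\big(1+\theta^\top D_n-\tfrac12B_n|\theta|^2\big)\,\mathbb P$$

is a non-negative measure on the first $n$ coordinates, for every $\theta\in\mathcal B$. Its mass is $\frac12\mathbb EB_n|\theta|^2-\theta^\top\mathbb ED_n$, which forces $\mathbb ED_n=0$. Thus, for bounded functions $\psi$ of $(x,y)_{0:n-1}$,

$$\big|\mathbb E_\theta\psi-\mathbb E\psi-\theta^\top\mathbb E[D_n\psi]\big|\le\|\psi\|_\infty\,\mathbb EB_n\,|\theta|^2. \tag{5}$$

If $\psi$ is $\mathcal F_n$-measurable, (5) identifies both $\mathbb E[S_n\psi]$ and $\mathbb E[S_{n+1}\psi]$ with the gradient of $\mathbb E_\theta\psi$ at $0$. So $S_n$ is a square-integrable martingale. Write $h_i=S_{i+1}-S_i$, with $S_0=0$.

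**Assumption 5.** The Fisher information matrix $\mathcal J=\lim_i\mathbb E[h_ih_i^\top]$ is non-singular.

This is the matrix that YBS write as the second moment of the score increment given the infinite past. We use only one consequence of the assumption: the smallest eigenvalue of $\mathbb E[S_mS_m^\top]=\sum_{i<m}\mathbb E[h_ih_i^\top]$ tends to infinity.

**Proposition 3.** *There are $m\ge1$ and a bounded $f:\mathsf Y^m\to\mathbb R^d$ with the following property. Put $f_i=f(y_{i:i+m-1})$ and*

$$T_n=n^{-1/2}\sum_{i=0}^{n-m}(f_i-\mathbb Ef_0).$$

*If $\mathcal B$ is small enough, then for all $\theta\in\mathcal B$, $n\ge2m$ and $r>0$,*

$$\theta^\top\mathbb E_\theta T_n\ge\sqrt n\,|\theta|^2,\qquad \mathbb P_\theta\big[|T_n-\mathbb E_\theta T_n|\ge r\big]\le Ce^{-cr^2}. \tag{6}$$

*Proof.* We first show that $\mathbb P_\theta$ is nearly stationary. The signed measure $\zeta=\eta Q_\theta-\eta=\eta(Q_\theta-Q_0)$ has mass zero and density bounded by $C|\theta|$. By contraction and the bound $q_\theta\le\sigma^+$, the density of $\zeta Q_\theta^{j+1}$ is bounded by $C|\theta|(1-\sigma^-)^j$.

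Now $\eta Q_\theta^i-\eta=\sum_{j<i}\zeta Q_\theta^j$ and $\eta\ge\sigma^-$. So the density of $x_i$ under $\mathbb P_\theta$ differs from $\eta$ by at most $C_0|\theta|\eta$, for a constant $C_0$. Hence, for every $i$, every $m$ and every bounded $\psi$,

$$|\mathbb E_\theta\psi(y_{i:i+m-1})-\mathbb E_\theta\psi(y_{0:m-1})|\le C_0|\theta|\,\mathbb E_\theta|\psi(y_{0:m-1})|. \tag{7}$$

Take the truncated score $f=S_m\mathbf 1\{|S_m|\le R\}$, set to zero where $S_m$ is undefined. By Assumption 5 we can choose $m$, and then $R$, so that

$$s_v:=\mathbb E^{1/2}[(v^\top f_0)^2]\ge C_0+2\quad\text{for all unit vectors }v.$$

Let $\theta=tv$ with $t>0$. Since $\mathbb E[(v^\top S_m)(v^\top f_0)]=s_v^2$, inequality (5) gives

$$v^\top(\mathbb E_\theta f_0-\mathbb Ef_0)=ts_v^2+\mathcal O(t^2),\qquad \mathbb E_\theta|v^\top f_0|\le s_v+\mathcal O(t).$$

By (7), uniformly in $i$ and $v$,

$$v^\top(\mathbb E_\theta f_i-\mathbb Ef_0)\ge ts_v(s_v-C_0)-\mathcal O(t^2)\ge2t$$

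for small $t$. There are at least $n/2$ summands in $T_n$, so the first claim follows.

For the second claim, take a coordinate of $\sum_if_i$ and form its Doob martingale under $\mathbb P_\theta$, revealing $(x_j,y_j)$ at step $j$. At that step:

- windows ending before $j$ contribute nothing;
- each of the at most $m$ windows containing $j$ contributes at most $2R$;
- a window starting at $i>j$ contributes at most $2R(1-\sigma^-)^{i-j}$.

The increments are thus bounded by $2R(m+1/\sigma^-)$, and Azuma's inequality applies. ∎

For $\theta=u/\sqrt n\in\mathcal B$, the first part of (6) gives $|\mathbb E_\theta T_n|\ge|u|$. The second part then gives

$$\mathbb P_{u/\sqrt n}\big[|T_n|\le|u|/2\big]\le Ce^{-c|u|^2}. \tag{8}$$

**Theorem 1.** *For $\mathcal B$ small enough, $\{Z_n\}$ is tight, and $Z_n=\mathcal O((\log n)^{1+\delta})$ w.p. 1 for every $\delta>0$. Consequently, the non-negative sequence $\ell_{\hat\theta_n}(y_{0:n-1})-\ell_{\theta_*}(y_{0:n-1})$ is tight, and*

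$$\limsup_n\frac{\ell_{\hat\theta_n}(y_{0:n-1})-\ell_{\theta_*}(y_{0:n-1})}{\log\log n}\le1,\qquad\text{w.p. }1.$$

*Proof.* Fix $N\ge2m$ and $r\ge1$. The process

$$U_n=\mathbf 1\{|T_N|\le r\}\,N^{d/2}\int_{\mathcal B}L_n(\theta)\,d\theta,\qquad n\ge N,$$

is a non-negative supermartingale. Changing measure, and using (8) for $|u|\ge2r$, we get

$$\mathbb EU_N\le\int_{\sqrt N\mathcal B}\mathbb P_{u/\sqrt N}\big[|T_N|\le r\big]\,du\le Cr^d.$$

On $\{|T_N|\le r\}$ we have $Z_n\le2^{d/2}U_n$ for $N\le n\le2N$. Ville's inequality, together with (6) at $\theta=0$, therefore gives

$$\mathbb P\Big[\max_{N\le n\le2N}Z_n>t\Big]\le Ce^{-cr^2}+Cr^d/t.$$

Choosing $r$ and then $t$ large proves tightness. For $N=2^j$, $r=j^{\delta/(2d)}$ and $t=j^{1+\delta}$, the bound is summable in $j$. The Borel–Cantelli lemma gives the almost sure estimate. The remaining claims follow from Proposition 2. ∎

## 4 The Three Model Selection Criteria

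The two penalised criteria, which are minimised over models, are

$$\mathrm{BIC}_n=-2\ell_{\hat\theta_n}(y_{0:n-1})+d\log n,\qquad \mathrm{AIC}_n=-2\ell_{\hat\theta_n}(y_{0:n-1})+2d.$$

The evidence, which is maximised, is $p(y_{0:n-1})=\int_\Theta p_\theta(y_{0:n-1})\pi(\theta)\,d\theta$, for a prior probability density $\pi$.

**Assumption 6.** In a correct model, $\pi$ is continuous and positive at $\theta_*$.

YBS require $\pi$ to be twice continuously differentiable. Positivity is implicit in their argument, which treats $\log\pi(\hat\theta_n)$ as bounded.

**Proposition 4.** *Under Assumptions 1–6, w.p. 1,*

$$\log p(y_{0:n-1})=\ell_{\theta_*}(y_{0:n-1})-\tfrac d2\log n+\mathcal O(\log\log n).$$

*Proof.* Shrink $\mathcal B$ so that $\pi$ lies between two positive constants on it. Then $\int_{\mathcal B}L_n\pi\,d\theta$ is within constant factors of $n^{-d/2}Z_n$. By Proposition 2 and Theorem 1, eventually $c\le Z_n\le(\log n)^2$. The integral over $\Theta\setminus\mathcal B$ is exponentially small, by Proposition 1 and Assumption 3. ∎

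## 5 Consistency Properties of the Criteria

Consider nested HMMs $\mathcal M_1\subset\dots\subset\mathcal M_p$ of dimensions $d_1<\dots<d_p$. Here $\Theta_{k+1}=\Theta_k\times\Delta\Theta_k$, and $\mathcal M_k$ is obtained from $\mathcal M_{k+1}$ by fixing the added coordinates. Let $k^*$ be the index of the smallest correct model.

**Definition 1.** A criterion that selects the index $\hat k_n$ is *strongly consistent* if $\hat k_n\to k^*$ w.p. 1. It is *weakly consistent* if $\mathbb P[\hat k_n=k^*]\to1$.

**Assumption 7.** Assumptions 1–2 hold for every model, and Assumptions 3–5 hold for $\mathcal M_k$ when $k\ge k^*$.

These conditions follow from Assumptions 1–9 and 12 of YBS. Their moment of order $2+\delta$ is lowered to $2$. Their Assumption 10 on fourth derivatives, used for the evidence, is not needed. Neither is their Assumption 13, used for AIC.

For $k\ne k^*$, set

$$\lambda_n=\max_{\Theta_k}\ell_\theta(y_{0:n-1})-\max_{\Theta_{k^*}}\ell_\theta(y_{0:n-1}).$$

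**Proposition 5.** *Let Assumption 7 hold.*

(i) *If $k<k^*$, then $\lambda_n/n$ converges to a negative constant, w.p. 1.*

(ii) *If $k>k^*$, then $\lambda_n$ is non-negative and tight, and $\limsup_n\lambda_n/\log\log n\le1$, w.p. 1.*

*Proof.* In case (i), $\Theta_k$ embeds in $\Theta_{k^*}$ as a compact set that misses the only maximiser of $\ell$. Apply Proposition 1. In case (ii), nesting gives $0\le\lambda_n\le\log\max_{\Theta_k}L_n$. Apply Theorem 1 to $\mathcal M_k$. ∎

### 5.1 Strong Consistency of BIC and the Evidence

**Theorem 2.** *Under Assumption 7, BIC is strongly consistent. If the priors satisfy Assumption 6, so is the evidence.*

*Proof.* We have

$$\mathrm{BIC}_n(\mathcal M_k)-\mathrm{BIC}_n(\mathcal M_{k^*})=-2\lambda_n+(d_k-d_{k^*})\log n.$$

By Proposition 5 this tends to $+\infty$, w.p. 1, for each of the finitely many $k\ne k^*$.

Now consider the log-evidence of $\mathcal M_k$ minus that of $\mathcal M_{k^*}$. For $k>k^*$, Proposition 4 shows that it equals $-\frac12(d_k-d_{k^*})\log n+\mathcal O(\log\log n)$. For $k<k^*$, bound the evidence of $\mathcal M_k$ by its maximised likelihood. Proposition 4 and Theorem 1 then bound the difference above by $\lambda_n+\mathcal O(\log n)$. In both cases it tends to $-\infty$, w.p. 1. ∎

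### 5.2 Inconsistency of AIC

Here we need a lower bound on $\lambda_n$.

**Proposition 6.** *Let Assumption 7 hold, and let $k>k^*$. For every $K\in\mathbb R$ and every event $A\in\sigma(y_0,y_1,\dots)$ of positive probability,*

$$\liminf_n\mathbb P[A\cap\{\lambda_n>K\}]>0.$$

*Proof.* We use the notation of Section 3 for $\mathcal M_k$. The true parameter is $0$, and $\Theta_{k^*}$ lies in a proper linear subspace $V$ of $\mathbb R^{d_k}$. Integrals over $V$ are with respect to its Lebesgue measure. Suppose that the probability tends to zero along a subsequence, and restrict $n$ to that subsequence.

*Step 1: a linear inequality.* Let $A_n\in\mathcal F_n$ be the event on which:

- $\mathbb P[A|\mathcal F_n]>1/2$;
- $\lambda_n\le K$ and $B_n\le\beta n$;
- the bound of Proposition 2 holds for $\mathcal M_{k^*}$, with the ball $\mathcal B\cap V$.

Then $\mathbb P[A_n\triangle A]\to0$. On $A_n$ we have

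$$\max_{\Theta_k}L_n\le Ce^K\int_{V\cap\sqrt n\mathcal B}L_n(u/\sqrt n)\,du.$$

For $a\in\mathbb R^{d_k}$, to be chosen later, define

$$F_n(u)=\mathbb E\big[\mathbf 1_{A_n}\,e^{-|T_n-a|^2/2}\,L_n(u/\sqrt n)\big].$$

For each fixed $u_0\in\mathbb R^{d_k}$ and all large $n$, it follows that

$$F_n(u_0)\le Ce^K\int_{V\cap\sqrt n\mathcal B}F_n(u)\,du, \tag{9}$$

where $C$ does not depend on $a$ or $u_0$. Also, a change of measure and (8) give

$$F_n(u)\le\mathbb E_{u/\sqrt n}\,e^{-|T_n-a|^2/2}\le C_ae^{-c|u|^2},\qquad u\in\sqrt n\mathcal B. \tag{10}$$

*Step 2: the limit of $F_n$.* By (2), we may replace $L_n$ by $\Lambda_n$ in the definition of $F_n$. Since $\log\Lambda_n$ is an ordinary sum, Taylor's theorem and the ergodic theorem give, w.p. 1,

$$\log\Lambda_n(u/\sqrt n)=u^\top D_n/\sqrt n-\tfrac12u^\top Hu+o(1),\qquad H=-\mathbb E\nabla\nabla^\top\phi_1(0).$$

By the CLT, $(D_n/\sqrt n,T_n)$ converges weakly under $\mathbb P[\,\cdot\,|A]$ to a centred Gaussian pair $(D,T)$. Inequality (4) with $\theta=w=u/\sqrt n$ yields

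$$\mathbb E\big[\mathbf 1_{A_n}\Lambda_n(u/\sqrt n)^2\big]\le e^{\beta|u|^2}$$

for large $n$, which provides uniform integrability. Therefore

$$F_n(u)\to F(u):=\mathbb P[A]\;\mathbb E\exp\{u^\top D-\tfrac12u^\top Hu-\tfrac12|T-a|^2\}.$$

The matrix $\Gamma=\mathbb E[TD^\top]$ is invertible. To see this, fix $n$ and a unit vector $v$, and let $\theta=tv\to0$ in (5) and (6). This gives $v^\top\mathbb E[T_nD_n^\top]v\ge\sqrt n$, and so $v^\top\Gamma v\ge1$.

*Step 3: the contradiction.* Tilting the Gaussian law by $e^{u^\top D}$ shifts $T$ by $\Gamma u$. Moreover, $\mathbb Ee^{-|T+z|^2/2}$ is proportional to $e^{-z^\top Wz/2}$, where $W=(I+\operatorname{Var}T)^{-1}$. Hence

$$F(u)=F(0)\exp\{u^\top\Gamma^\top Wa-\tfrac12u^\top Mu\},\qquad M=H-\operatorname{Var}D+\Gamma^\top W\Gamma,$$

with $F(0)>0$. The matrix $M$ does not depend on $a$, and (10) with $a=0$ shows that it is positive definite.

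Given $u_0$, choose $a$ so that $\Gamma^\top Wa=Mu_0$. By (10) and dominated convergence, we can pass to the limit in (9). Dividing by $F(u_0)$ gives

$$1\le Ce^K\int_V\exp\{-\tfrac12(u-u_0)^\top M(u-u_0)\}\,du.$$

This is false when $u_0$ is far enough from $V$. ∎

**Theorem 3.** *Under Assumption 7, for every $k>k^*$,*

$$\mathbb P\big[\mathrm{AIC}_n(\mathcal M_k)<\mathrm{AIC}_n(\mathcal M_{k^*})\text{ for infinitely many }n\big]=1,$$

$$\liminf_n\mathbb P\big[\mathrm{AIC}_n(\mathcal M_k)<\mathrm{AIC}_n(\mathcal M_{k^*})\big]>0.$$

*In particular, AIC is not weakly consistent when $k^*<p$.*

*Proof.* AIC prefers $\mathcal M_k$ exactly when $\lambda_n>K:=d_k-d_{k^*}$. By Proposition 6, each event $\{\lambda_n\le K\text{ for all }n\ge N\}$ is null. This is the first claim. For the second, take $A$ to be the whole space. ∎

### 5.3 General Penalties

Consider the criterion $\mathrm{IC}_n(\mathcal M_k)=-\max_{\Theta_k}\ell_\theta(y_{0:n-1})+\mathrm{pen}_n(k)$. For $k'>k$, write $\Delta_n(k,k')=\mathrm{pen}_n(k')-\mathrm{pen}_n(k)$.

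**Proposition 7.** *Let Assumption 7 hold, and suppose that $\Delta_n(k,k')=o(n)$ for all $k'>k$.*

(i) *If $\liminf_n\Delta_n(k,k')/\log\log n>1$ for all $k'>k$, then $\mathrm{IC}_n$ is strongly consistent.*

(ii) *If $\Delta_n(k,k')\to\infty$ for all $k'>k$, then $\mathrm{IC}_n$ is weakly consistent.*

*Proof.* For $k\ne k^*$,

$$\mathrm{IC}_n(\mathcal M_k)-\mathrm{IC}_n(\mathcal M_{k^*})=-\lambda_n+\mathrm{pen}_n(k)-\mathrm{pen}_n(k^*).$$

By Proposition 5 this tends to $+\infty$, w.p. 1 in case (i) and in probability in case (ii). ∎

In part (i), YBS require the ratio to tend to infinity.

## 6 The LIL for the Score

YBS reach their main results through an LIL for the score, which is their Theorem 1. We have not used it, but it also has a short proof. Like theirs, the proof ends with Stout's theorem. A single pathwise bound, similar to Lemma 1 of Douc (2005), replaces their $L_{2+\delta}$ estimates and Borel–Cantelli argument.

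**Proposition 8.** *Under Assumptions 1–5, for $1\le j\le d$,*

$$\limsup_n\frac{|(S_n)_j|}{\sqrt{2n\log\log n}}=\mathcal J_{jj}^{1/2},\qquad\text{w.p. }1.$$

*Proof.* Extend the stationary process to negative times. All gradients below are taken at $\theta_*$. By the construction of the Fisher information (Douc et al., 2014, Ch. 13), $\mathcal J=\mathbb E[\tilde h_0\tilde h_0^\top]$, where $\tilde h_i$ is the $L_2$-limit of $\nabla\ell_\theta(y_{-t:i})-\nabla\ell_\theta(y_{-t:i-1})$ as $t\to\infty$.

The $\tilde h_i$ are stationary and ergodic, and they inherit the martingale property of $S_n$. For real increments of this kind with variance $s^2$, the partial sums divided by $\sqrt{2n\log\log n}$ have upper limit $s$ and lower limit $-s$, w.p. 1 (Stout, 1970). So it suffices to bound $S_n-\sum_{i=0}^{n-1}\tilde h_i$ uniformly in $n$.

Let $\Pi$ be the product of the law of $x_{-t:-1}$ given $y_{-t:-1}$ and the law of $x_{0:n-1}$ given $y_{0:n-1}$. The law of $x_{-t:n-1}$ given $y_{-t:n-1}$ has $\Pi$-density proportional to

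$$\omega=q_{\theta_*}(x_0|x_{-1})/\eta(x_0)\in[\kappa^{-1},\kappa].$$

Omit the transition terms from $\phi_{-t}$ and $\phi_0$. Then (2) gives

$$\nabla\ell_\theta(y_{-t:n-1})-\nabla\ell_\theta(y_{-t:-1})-S_n=\frac{\Pi\big(\omega\nabla\log q_\theta(x_0|x_{-1})\big)+\sum_{i=-t}^{n-1}\operatorname{Cov}_\Pi(\omega,\nabla\phi_i)}{\Pi(\omega)}.$$

Under $\Pi$, the sequences $(x_0,x_1,\dots)$ and $(x_{-1},x_{-2},\dots)$ are independent Markov chains. Up to normalisation, each of their kernels depends on the current state only through one factor $q_{\theta_*}\in[\sigma^-,\sigma^+]$. Each kernel therefore contracts total variation by $\rho=1-\kappa^{-1}$.

The right-hand side is thus bounded by the integrable variable $C+C\sum_{i\in\mathbb Z}\rho^{|i|}b(y_i)^{1/2}$, which depends on neither $t$ nor $n$. Let $t\to\infty$. ∎

## 7 Conclusions and Remarks

Consistency of BIC and of the evidence comes down to the bounds $c\le Z_n\le(\log n)^2$. The lower bound follows from the one-sided inequality (3). For the observed likelihood, that inequality reflects the non-negativity of the missing information in the identity of Louis (1982). The upper bound needs only a statistic whose mean moves linearly with the parameter. For AIC, the only expansion is that of the complete-data log-likelihood.

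As in Assumption 8 of YBS, the likelihood was started from the true invariant density. One may use any other fixed initial density for which, w.p. 1, $p_\theta(y_0)>0$ on $\Theta$. By the argument for (1), this changes the log-likelihood by at most a finite random variable, uniformly in $\theta$ and $n$. The results of Section 5 are unaffected.

The constant $1$ in Theorem 1 cannot be lowered, as the i.i.d. Gaussian location model shows. The method does not give the constant term in the Laplace expansion of the evidence, or the limit law of $\lambda_n$. Neither is needed for the consistency results.
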